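# Amplitude Constrained MIMO Gaussian Wiretap Channel: Secrecy-Capacity Under a Total Peak-Power Constraint to Within an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the real MIMO Gaussian wiretap channel with fixed, known channel matrices and an input confined to a Euclidean ball. The channel need not be degraded. We determine its secrecy-capacity to within an additive constant that does not depend on the matrices, the numbers of antennas, or the radius. The constant is not evaluated. The answer is the average-power secrecy-capacity minus a logarithmic term, which is specified by a finite-dimensional convex problem once an optimal Gaussian covariance is known. This term is explicit when that covariance is nonsingular, and in particular for the isotropic channel at every amplitude. We also prove two bounds with best possible constants: the amplitude constraint costs at most a factor $\pi^2$ in power, and at most $\frac12\log(\pi r)+O(1/r)$ nats in rate, where $r$ is the rank of the optimal covariance.

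## I. Introduction

A transmitter sends $\mathbf X\in\mathbb R^n$, and the legitimate receiver and the eavesdropper observe
$$\mathbf Y_1=H_1\mathbf X+\mathbf Z_1,\qquad \mathbf Y_2=H_2\mathbf X+\mathbf Z_2 .$$
The matrices $H_i$ are real, fixed and of any size, and the noises are standard Gaussian. Put $G_i=H_i^TH_i$.

A *scheme* is a pair $(V,\mathbf X)$, independent of the noises, with $\mathbb E\|\mathbf X\|^2<\infty$. Its *rate* is $I(V;\mathbf Y_1)-I(V;\mathbf Y_2)$. Under the amplitude constraint $\|\mathbf X\|\le\mathsf R$, with $P=\mathsf R^2>0$, the secrecy-capacity is [2], [3]
$$C_s(P)=\sup_{(V,\mathbf X):\ \|\mathbf X\|^2\le P}\ I(V;\mathbf Y_1)-I(V;\mathbf Y_2).$$
Under the weaker constraint $\mathbb E\|\mathbf X\|^2\le P$ it is [4]–[6]
$$C_G(P)=\max_{K\succeq0,\ \operatorname{tr}K\le P}F(K),\qquad F(K)=\frac12\log\frac{\det(I+KG_1)}{\det(I+KG_2)} .\tag{1}$$
Both vanish if $G_1\preceq G_2$, and we exclude this case. Our goal is to find $C_G-C_s$ for all remaining channels and all amplitudes.

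### A. Literature Review

Exact results under an amplitude constraint have concerned degraded channels with isotropic noise. The optimal input has finite support in the scalar case [7] and finitely many shells in the vector case [8]. Favano, Barletta and Dytso [1] found the largest radius at which one shell is optimal, together with the secrecy-capacity up to that radius. Their argument used a sign-change conjecture, since proved by Liu, Xu and Xu [9]. They also showed that $C_s/C_G\to1$ when $\mathsf R=c\sqrt n$ stays in this low amplitude regime, and they posed the nondegraded channel as an open direction.

Without an eavesdropper, bounds for nonisotropic channel matrices appear in [10]–[12]. Achievable secrecy rates for optical MIMO channels appear in [13]. We are not aware of an earlier characterization of $C_s$ with an error bounded uniformly over channels and dimensions.

We use several established tools:

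- channel enhancement [6], [14];
- dirty-paper prefix coding [15], [16];
- Gaussian inputs conditioned on a shell [17];
- the duality between minimax estimation and hardest one-dimensional subproblems [18].

### B. Contributions and Paper Outline

Section II collects preliminary facts. Section III states the results. Theorem 1 gives $C_s$ to within an absolute constant, three corollaries give explicit expressions, and Theorem 2 gives two sharp worst-case bounds.

The idea behind Theorem 1 is that a Gaussian input carries some secret information in its energy $\|\mathbf X\|^2$, which the amplitude constraint forces to be almost constant. The transmitter can recover part of this information by encoding a message in how the energy is divided among directions. The amount recovered depends on how accurately the energy can be measured from the channel outputs.

Sections IV and V prove the two halves of Theorem 1. Section VI proves the corollaries, Section VII proves Theorem 2, and Section VIII concludes. The appendices prove two lemmas on Gaussian polynomials.

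### C. Notation

Logarithms are natural, and $\mathsf D$ is relative entropy. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are always absolute.

The *Gram matrix* of an observation $A\mathbf X+\mathbf Z$ with standard Gaussian noise is $A^TA$. An observation can be simulated, linearly and with extra Gaussian noise, from any observation with a larger Gram matrix.

## II. Preliminaries

### A. Gaussian Inputs

For $K,G\succeq0$ let
$$\Omega(K,G)=K(I+GK)^{-1},\qquad B(K,G)=G(I+KG)^{-1}.$$
These are the gradients of $\log\det(I+KG)$ in $G$ and in $K$, respectively.

The matrix $\Omega(K,G)$ is the conditional covariance of $\mathbf X\sim\mathcal N(0,K)$ given an observation with Gram matrix $G$. It increases with $K$ and decreases with $G$. Multiplying either argument by $t\ge1$ changes it by a factor of at most $t$. For $B=B(K,G)$, completing the square gives
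$$\begin{aligned}x^TBx&=\min_w\big\{\|w\|^2+(x-K^{1/2}w)^TG(x-K^{1/2}w)\big\},\\ x^TGx&=\max_w\big\{(x+K^{1/2}w)^TB(x+K^{1/2}w)-\|w\|^2\big\}.\end{aligned}\tag{2}$$
Hence $B(K,G)\preceq B(K,G')$ if and only if $G\preceq G'$.

Let $\mathbf O$ be centered and jointly Gaussian with $\mathbf X\sim\mathcal N(0,K)$. Write $\hat{\mathbf X}$ and $\Omega_{\mathbf O}$ for the conditional mean and covariance of $\mathbf X$, and put $v_{\mathbf O}=\operatorname{tr}(K\Omega_{\mathbf O})$. Then
$$\operatorname{Var}(\|\mathbf X\|^2\mid\mathbf O)=4\hat{\mathbf X}^T\Omega_{\mathbf O}\hat{\mathbf X}+2\operatorname{tr}\Omega_{\mathbf O}^2,\qquad 2v_{\mathbf O}\le\mathbb E\operatorname{Var}(\|\mathbf X\|^2\mid\mathbf O)\le4v_{\mathbf O}.\tag{3}$$

### B. Covariance Constraints

Define $\bar F(K)=\max_{0\preceq K_0\preceq K}F(K_0)$. The next lemma restates results of [6], [14], [16] in the form we need.

**Lemma 1.** *Let $K\succeq0$, and let $q$ denote the law under the input $\mathcal N(0,K)$.*

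*(a) Some centered jointly Gaussian scheme with $\mathbf X\sim\mathcal N(0,K)$ has rate $\bar F(K)$.*

*(b) On the range of $K$ there is an observation $\tilde{\mathbf Y}$ whose Gram matrix dominates $G_1$ and $G_2$, and a function $\Xi$, equal to a constant plus a quadratic form, with $\mathbb E_q\Xi(\mathbf X)=\bar F(K)$ and the following property. If $\mathbf Y_2$ is simulated from $\tilde{\mathbf Y}$, every scheme $p$ with input in this range satisfies*
$$\mathrm{rate}\le\mathbb E_p\Xi(\mathbf X)-\mathsf D\big(p_{\tilde{\mathbf Y}|\mathbf Y_2}\,\|\,q_{\tilde{\mathbf Y}|\mathbf Y_2}\mid p_{\mathbf Y_2}\big).\tag{4}$$

*(c) $\bar F$ is continuous and concave, and every scheme has rate at most $\bar F(\mathbb E\mathbf X\mathbf X^T)$.*

*Proof.* Given $K_0\preceq K$, write $\mathbf X=\mathbf X_0+\mathbf X_1$ with independent Gaussian summands and $\mathbf X_0\sim\mathcal N(0,K_0)$. Let $W$ be the MMSE filter for $\mathbf X_0$ given $H_1\mathbf X_0+\mathbf Z_1$, and set $V=\mathbf X_0+WH_1\mathbf X_1$. Then $V-W\mathbf Y_1$ is independent of $(\mathbf X_1,\mathbf Y_1)$, so $I(V;\mathbf Y_1)=I(V;\mathbf X_1,\mathbf Y_1)$. The rate is therefore at least $I(V;\mathbf Y_1|\mathbf X_1)-I(V;\mathbf Y_2|\mathbf X_1)=F(K_0)$.

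Now write $K=UU^T$ with $U$ of full column rank, and put $A_i=U^TG_iU$. Choose $T$ with $T^T(I+A_2)T=I$ and $T^T(I+A_1)T=\operatorname{diag}(\mu_j)$. In the coordinates given by $U$, let $\tilde{\mathbf Y}$ have the Gram matrix $\tilde A$ defined by $T^T(I+\tilde A)T=\operatorname{diag}(\max\{\mu_j,1\})$. Every rate is at most $I(V;\tilde{\mathbf Y}|\mathbf Y_2)\le I(\mathbf X;\tilde{\mathbf Y}|\mathbf Y_2)$. The last quantity equals the right side of (4) with
$$\Xi(x)=\mathsf D(q_{\tilde{\mathbf Y}|x}\|q_{\tilde{\mathbf Y}})-\mathsf D(q_{\mathbf Y_2|x}\|q_{\mathbf Y_2}),\qquad \mathbb E_q\Xi=\tfrac12\sum_j\log\max\{\mu_j,1\}.$$
This mean equals $F(U\Pi U^T)$, where $\Pi$ is the orthogonal projection onto the span of the columns of $T$ with $\mu_j>1$. Together with the first paragraph, this proves (a), (b) and continuity.

By (a) and (4), $\mathbb E\Xi$, viewed as an affine function of the second moment, dominates $\bar F$ on matrices supported in the range of $K$ and equals it at $K$. This gives concavity. Taking $K=\mathbb E\mathbf X\mathbf X^T$ in (4) completes (c). ∎

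We will also condition schemes on a finite-valued function $J$ of $\mathbf X$. Each mutual information changes by at most the entropy of $J$. If $J$ takes $k$ values, then
$$\mathrm{rate}\le\mathbb E[\text{rate given }J]+2\log k.\tag{5}$$

### C. KKT Conditions and Nearly Optimal Covariances

Fix a maximizer $K_\star$ in (1), and put $B_i=B(K_\star,G_i)$. Let $\lambda$ be the largest eigenvalue of $B_1-B_2$. It is positive by (2). Since $\nabla F(K_\star)=\frac12(B_1-B_2)$, first-order optimality gives
$$\operatorname{tr}K_\star=P,\qquad M:=\lambda I-B_1+B_2\succeq0,\qquad MK_\star=0 .$$
Define the convex function $\ell$ and the compact convex set $\mathcal K$ by
$$\ell(K)=C_G+\tfrac\lambda2(\operatorname{tr}K-P)-\bar F(K),\qquad \mathcal K=\{K\succeq0:\ \ell(K)\le1,\ |\operatorname{tr}K-P|\le\|K_\star\|_F\}.$$
Note that $\ell(K_\star)=0$.

Replacing $(\mathbf X,H_i,P)$ by $(\sqrt\lambda\,\mathbf X,H_i/\sqrt\lambda,\lambda P)$ leaves all rates unchanged. **In the remaining lemmas and in Sections IV–VII-A we normalize in this way to $\lambda=1$.** Let $\tilde G=G_1+M$, and let $\tilde F$ be $F$ with $G_1$ replaced by $\tilde G$.

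**Lemma 2.** *We have $\tilde G\succeq G_2$, $M\preceq I+G_2$, $K_\star\preceq I$ and $\Omega(K_\star,G_2)\succeq K_\star^2$. For $K=K_\star+\Delta\succeq0$ and $B=B(K,G_2)$,*
$$\bar F(K)\le\tilde F(K)=C_G+\tfrac12\log\det\Sigma,\qquad\Sigma=I+\Delta-\Delta B\Delta .\tag{6}$$
*In particular $\ell\ge0$. If $\ell(K)\le1$, then $\|\Delta\|_F\lesssim1$, $\|\Sigma^{-1}\|\lesssim1$, and for some matrix $D$,*
$$\Omega(K,G_2)-\Omega(K,\tilde G)=(K_\star+D)\Sigma^{-1}(K_\star+D)^T,\qquad\operatorname{tr}D^T(I+G_2)D\lesssim1.\tag{7}$$

*Proof.* By (2) and $MK_\star=0$, we have $B(K_\star,\tilde G)=B_1+M=B_2+I$. Thus $\tilde G\succeq G_2$. Also $M\preceq I+B_2\preceq I+G_2$.

Append $n$ outputs to $\mathbf Y_2$ to form $\tilde{\mathbf Y}=\tilde H\mathbf X+\tilde{\mathbf Z}$ with Gram matrix $\tilde G$. Set
$$\boldsymbol\xi=\tilde H^T(I+\tilde HK_\star\tilde H^T)^{-1}\tilde{\mathbf Y}-H_2^T(I+H_2K_\star H_2^T)^{-1}\mathbf Y_2 .$$
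Then $\boldsymbol\xi$ equals $\mathbf X$ plus noise independent of $\mathbf X$. Under the input $\mathcal N(0,K_\star)$ it has covariance $I$ and is independent of $\mathbf Y_2$. Hence $K_\star\preceq I$, and $\tilde{\mathbf Y}\mapsto(\boldsymbol\xi,\mathbf Y_2)$ is invertible.

Under $\mathcal N(0,K)$ we have $\operatorname{Cov}\boldsymbol\xi=I+\Delta$ and $\operatorname{Cov}(\boldsymbol\xi,\mathbf Y_2)=\Delta H_2^T$. Therefore
$$\operatorname{Cov}(\boldsymbol\xi|\mathbf Y_2)=\Sigma,\qquad\operatorname{Cov}(\mathbf X,\boldsymbol\xi|\mathbf Y_2)=K_\star+D,\qquad D=(I-KB)\Delta .$$
This gives the identity in (7), whose right side is $K_\star^2$ at $K=K_\star$. The identity in (6) follows from $\tilde F(K)=I(\mathbf X;\boldsymbol\xi|\mathbf Y_2)$ and $\tilde F(K_\star)=C_G$. This mutual information bounds the rate of the scheme in Lemma 1(a), which proves the inequality in (6).

By (6),
$$2\ell(K)\ge\big[\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big]+\operatorname{tr}\Delta B\Delta ,$$
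and both terms are nonnegative. If $\ell(K)\le1$, the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, $\|\Sigma-I\|_F\lesssim1$, and $\operatorname{tr}\Delta B\Delta\le2$. So $\|\Delta\|_F\lesssim1$. Finally, $KBK\preceq K$ gives $\|KB\Delta\|_F^2\le2\|K\|$, and $H_2(I-KB)=(I+H_2KH_2^T)^{-1}H_2$ gives $\|H_2D\|_F^2\le2$. ∎

Fix an absolute constant $\kappa\ge1$ such that $\|K\|\le\kappa$ on $\mathcal K$.

### D. Gaussian Polynomials and Shells

A polynomial $\Psi$ of degree at most two in Gaussian variables satisfies $\|\Psi\|_{L^4}\le3\|\Psi\|_{L^2}$ by hypercontractivity [19]. Hölder's inequality then gives
$$\|\Psi\|_{L^2}\le9\|\Psi\|_{L^1}.\tag{8}$$
The next two lemmas are proved in the appendices.

**Lemma 3.** *Suppose that under $q$ a statistic $\Psi$ has the law of $\mathbf g^TA\mathbf g+b^T\mathbf g+c$, with $\mathbf g$ standard Gaussian, and has standard deviation $s$. Let $u>0$ satisfy $u\ge\|A\|$. Then every interval of length $u$ has probability $\lesssim u/(u+s)$. Moreover, for every $a\in\mathbb R$ and every law $p$,*
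$$\mathbb E_q(1+|\Psi-a|/u)^{-2}\lesssim\frac u{u+s},\tag{9}$$
$$\mathsf D(p\|q)\ge\log(1+s/u)-2\,\mathbb E_p\log(1+|\Psi-a|/u)-O(1).\tag{10}$$

**Lemma 4.** *There is an absolute constant $L$ with the following property. Let $(\mathbf X,\mathbf O)$ be centered Gaussian under $q$, and suppose $K=\operatorname{Cov}\mathbf X$ satisfies $\|K\|\le\kappa$, $\|K\|_F\ge L$ and $|\operatorname{tr}K-P|\le2\|K\|_F$. Let $p$ be $q$ conditioned on the shell $P-L\le\|\mathbf X\|^2\le P$. Then every polynomial $\Psi(\mathbf X,\mathbf O)$ of degree at most two satisfies*
$$\mathbb E_p\Psi^2\lesssim\mathbb E_q\Psi^2,\tag{11}$$
*and*
$$\mathsf D(p_{\mathbf O}\|q_{\mathbf O})=\frac12\log\frac{\|K\|_F^2}{1+v_{\mathbf O}}+O(1).\tag{12}$$

## III. Main Results

### A. The Secrecy-Capacity to Within a Constant

Let $G=G_1+G_2$ and $H=G^{1/2}$. Define
$$\alpha=\sqrt{\lambda^3\operatorname{tr}K_\star^3},$$
$$\omega=\min_{S=S^T}\ \max_{K\in\mathcal K}\Big\{\big|\operatorname{tr}[(HSH-\lambda I)(K-K_\star)]\big|+\nu_K(S)\Big\},\qquad\nu_K(S)=\sqrt{\operatorname{tr}[S^2(I+HKH)]}.\tag{13}$$
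Both numbers are unchanged by the normalization of $\lambda$.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $n$, all $H_1,H_2$ with $G_1\not\preceq G_2$, and all $P>0$,*
$$\left|\,C_s(P)-C_G(P)+\log\Big(1+\frac{\alpha}{1+\omega}\Big)\right|\le c_0 .$$

*Proof.* See Sections IV and V. ∎

*Remark 1.* Both parameters concern estimation of the energy $\lambda\|\mathbf X\|^2$. Under the optimal Gaussian input, (7) gives $\alpha^2=\lambda^2(v_{\mathbf Y_2}-v_{\mathbf Y_1})$, so $\alpha$ measures the eavesdropper's excess uncertainty about it. The observation $\mathbf Y=H\mathbf X+\mathbf Z$ pools the two receivers. The two terms in (13) measure the bias and the noise of the estimator $\mathbf Y^TS\mathbf Y+\text{const}$ when the covariance is known only to be nearly optimal. The minimization is convex, and for each sign of the bias the inner maximization is concave.

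### B. Explicit Expressions

Let $Q=(\lambda I+G)^{-1}$, and put
$$\omega_-=\lambda\sqrt{\operatorname{tr}QK_\star},\qquad\omega_+=\lambda\sqrt{\operatorname{tr}QK_\star+\operatorname{tr}Q^2}.$$

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\log\Big(1+\frac\alpha{1+\omega_+}\Big)-O(1)\le C_G-C_s\le\log\Big(1+\frac\alpha{1+\omega_-}\Big)+O(1).$$
*If $K_\star$ is nonsingular, or if $\operatorname{tr}Q^2\le\operatorname{tr}QK_\star$, the left side equals $C_G-C_s$ to within $O(1)$.*

For every channel with $G\succ0$, degraded or not, the second condition holds at all large enough amplitudes.

**Corollary 2.** *Under the assumptions of Theorem 1,*
$$C_G-C_s\le\tfrac12\log\big(1+\min\{C_G,\ \|K_\star\|\,\|G\|\}\big)+O(1).$$

Thus $C_s/C_G\to1$ along every sequence of channels with $C_G\to\infty$. When the signal-to-noise ratio $\|K_\star\|\|G\|$ is bounded, so is the loss, however many antennas are used.

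**Corollary 3.** *Consider the channel of [1], that is, $H_i=I/\sigma_i$ with $\sigma_1<\sigma_2$. Put $s_i=\mathsf R^2/(n\sigma_i^2)$ and $a=\frac1{1+s_2}-\frac1{1+s_1}$. Uniformly in $n,\mathsf R,\sigma_1,\sigma_2$,*
$$C_s=\frac n2\log\frac{1+s_1}{1+s_2}-\frac12\log\big(1+\min\{na^3,\ as_1\}\big)+O(1).$$

### C. Sharp Worst-Case Bounds

An additive constant says little when $C_G$ is small. The following bounds have explicit constants, and the second determines $C_s$ to within a fixed factor.

**Theorem 2.** *Under the assumptions of Theorem 1, let $r=\operatorname{rank}K_\star$.*

*(a) $C_G-C_s\le\log\Gamma(\frac r2+1)+\frac r2\log\frac{2e}r=\frac12\log(\pi r)+O(1/r)$. For each $r$, no smaller bound holds for all channels and amplitudes.*

*(b) $C_s(P)\ge C_G(P/\pi^2)\ge C_G(P)/\pi^2$. In the first inequality, $\pi^2$ cannot be replaced by a smaller constant.*

## IV. Proof of Theorem 1: Converse

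Since $C_s\le C_G$, we may assume $\alpha\ge1$. Then $\|K_\star\|_F\ge\alpha\ge1$. Let $S$ attain the minimum in (13), and put
$$\Theta=HSH-I,\qquad b(x)=x^T\Theta x-\operatorname{tr}\Theta K_\star .$$
Shrinking any $K'\succeq0$ towards $K_\star$ until it enters $\mathcal K$ shows that
$$|\operatorname{tr}\Theta(K'-K_\star)|\le\omega\max\Big\{1,\ \ell(K'),\ \frac{|\operatorname{tr}K'-P|}{\|K_\star\|_F}\Big\}.\tag{14}$$

We will build an output statistic that stays near $P$ under an amplitude constrained input. Under a Gaussian input it is spread out, even given $\mathbf Y_2$. This forces the divergence in (4) to be large.

### A. Splitting the Input

Partition the ball into three sets. The first is $\{\|K_\star x\|^2<\alpha^2/2\}$, and the other two divide its complement according to the sign of $b$. By (5), it suffices to bound the rate of a scheme $p$ supported in one of them. Put $K_X=\mathbb E_p\mathbf X\mathbf X^T$ and $\rho=P-\operatorname{tr}K_X\ge0$.

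For the first set, let $\Delta=K_X-K_\star$ and $A=K_\star^2/2$. Applying $\log x\le x-1$ to the eigenvalues of $(I+A)(I+\Delta)$ gives
$$\log\det(I+\Delta)\le\operatorname{tr}\Delta+\operatorname{tr}A\Delta+\tfrac12\operatorname{tr}A^2\le-\tfrac14\alpha^2+\tfrac18\alpha^2.$$
By Lemma 1(c) and (6), the rate is at most $C_G-\alpha^2/16$, which suffices.

From now on, $\|K_\star\mathbf X\|^2\ge\alpha^2/2$ and $b(\mathbf X)$ has constant sign under $p$.

### B. The Reference Input

Let $t$ be the largest number in $(0,\frac12]$ with $K:=(1-t)K_\star+tK_X\in\mathcal K$. Then
$$K\succeq\tfrac12K_\star,\qquad K_X\preceq K/t.\tag{15}$$
Apply Lemma 1(b) at $K$, and call the conditional divergence in (4) $\mathsf D_0$. The function
$$\Lambda(K')=C_G+\tfrac12(\operatorname{tr}K'-P)-\mathbb E_{\mathcal N(0,K')}\Xi$$
is affine, with $\Lambda(K)=\ell(K)$ and $\Lambda(K_\star)\le\ell(K_\star)=0$. Hence $\Lambda(K_X)\ge\ell(K)/t$.

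By the choice of $t$, either $t=\frac12$, or $\ell(K)=1$, or $t\rho=\|K_\star\|_F\ge1$. In each case,
$$\mathrm{rate}\le C_G-\frac\rho2-\frac{\ell(K)}t-\mathsf D_0\le C_G-\frac14\Big(\rho+\frac1t\Big)+\frac12-\mathsf D_0.\tag{16}$$

### C. The Energy Estimator

The Gram matrix of $\tilde{\mathbf Y}$ dominates $G/2$. Appending independent noise to $\tilde{\mathbf Y}$ does not change $\mathsf D_0$. We may therefore assume that $\mathbf Y_2$ and an observation $\mathbf Y'=H\mathbf X+\sqrt2\,\mathbf Z'$ are both linear functions of $\tilde{\mathbf Y}$. Define
$$\hat T=\mathbf Y'^TS\mathbf Y'-2\operatorname{tr}S-\operatorname{tr}\Theta K_\star=\|\mathbf X\|^2+b(\mathbf X)+\eta .$$
Here $\mathbb E[\eta^2|\mathbf X]=8\|SH\mathbf X\|^2+8\operatorname{tr}S^2$. By (13) and (15), $\mathbb E_q\eta^2\le8\omega^2$ and $\mathbb E_p\eta^2\le8\omega^2/t$. Since $b$ has constant sign, $\mathbb E_p|b|=|\operatorname{tr}\Theta(K_X-K_\star)|\le\omega/t$. Thus
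$$\mathbb E_p|\hat T-P|\lesssim\rho+\omega/t.\tag{17}$$

We also need to control $b$ under $q$. Split the scheme of Lemma 1(a) according to the sign of $b$. Let the pieces have probabilities $\pi_\pm$ and second moments $K_\pm$. By (5) and Lemma 1(c),
$$\sum\pi_\pm\ell(K_\pm)\le1+2\log2 .$$
Moreover, $\sum\pi_\pm|\operatorname{tr}K_\pm-P|\le\mathbb E_q\big|\|\mathbf X\|^2-P\big|\lesssim\|K_\star\|_F$. Applying (14) to $K_\pm$ gives $\mathbb E_q|b|\lesssim\omega$. By (8),
$$\mathbb E_q(b+\eta)^2\lesssim\omega^2.\tag{18}$$

### D. Bounding the Divergence

Let $s(y)$, $s_0(y)$ and $s_1(y)$ be the standard deviations of $\hat T$, $\|\mathbf X\|^2$ and $b+\eta$ under $q(\cdot|\mathbf Y_2=y)$. Then $s_0\le s+s_1$. The function $s_1^2$ is a nonnegative constant plus a nonnegative quadratic form in $y$. So (15) and (18) give
$$\mathbb E_ps_1^2(\mathbf Y_2)\lesssim\omega^2/t.\tag{19}$$

To bound $s_0$ from below, write $\Omega=\Omega(K,G_2)$ and $\hat{\mathbf X}=\mathbb E_q[\mathbf X|\mathbf Y_2]$. Lemma 2 and (15) give $\Omega\succeq K_\star^2/2$. By (3), $s_0\ge\|K_\star\hat{\mathbf X}\|$ and $s_0^2\ge2\operatorname{tr}\Omega^2$. Put
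$$\beta=\|K_\star(\mathbf X-\hat{\mathbf X})\|/\sqrt{2\operatorname{tr}\Omega^2}.$$
Under $p$, the second moment of $\mathbf X-\hat{\mathbf X}$ is at most $\Omega/t$. Therefore
$$\mathbb E_p\beta^2\le1/t,\qquad\alpha/\sqrt2\le\|K_\star\mathbf X\|\le(1+\beta)(s+s_1)\quad p\text{-a.s.}\tag{20}$$

Under $q(\cdot|\mathbf Y_2=y)$, the statistic $\hat T$ is a quadratic polynomial in a standard Gaussian vector, and its quadratic part does not depend on $y$. The contribution of $\|\mathbf X\|^2$ to that part has norm $\|\Omega\|\le\kappa$. The contribution of $b+\eta$ has norm at most $\inf_ys_1(y)$, which is $\lesssim\omega$ by (18). We can therefore apply (10) for every $y$ with the same $u\asymp1+\omega$:
$$\mathsf D_0\ge\mathbb E_p\log(1+s/u)-2\,\mathbb E_p\log(1+|\hat T-P|/u)-O(1).$$
By (20), $1+\alpha/u\le\sqrt2(1+\beta)(1+s/u)(1+s_1/u)$. Jensen's inequality with (17), (19) and (20) now yields
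$$\mathsf D_0\ge\log(1+\alpha/u)-O\big(\log(2+\rho+1/t)\big).$$
The linear term in (16) absorbs the logarithmic error. This proves the converse. ∎

## V. Proof of Theorem 1: Achievability

### A. Small Energy Fluctuations

Let $q_{\mathbf X}=\mathcal N(0,K_\star)$, and take $V=\mathbf X$ with a law $p_{\mathbf X}$ supported in the range of $K_\star$. Since $x^T(B_1-B_2)x=\|x\|^2$ on that range,
$$\begin{aligned}\mathrm{rate}&=C_G+\tfrac12\mathbb E_p(\|\mathbf X\|^2-P)-\mathsf D(p_{\mathbf Y_1}\|q_{\mathbf Y_1})+\mathsf D(p_{\mathbf Y_2}\|q_{\mathbf Y_2})\\&\ge C_G+\tfrac12\mathbb E_p(\|\mathbf X\|^2-P)-\mathsf D(p_{\mathbf X}\|q_{\mathbf X}).\end{aligned}\tag{21}$$
The polynomial $\Psi=\|\mathbf X\|^2-P$ is centered under $q$, so $\|\Psi\|_{L^1}\le2\|\Psi\|_{L^2}\,q(\Psi\le0)^{1/2}$. By (8), $q(\Psi\le0)\ge18^{-2}$.

If $\|K_\star\|_F\le2L$, taking $p=q(\cdot|\Psi\le0)$ in (21) gives $C_s\ge C_G-O(1)$, as required. We assume from now on that $\|K_\star\|_F>2L$.

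### B. Giving Both Receivers a Common Observation

We first pass to a channel in which the eavesdropper is nowhere much stronger than the legitimate receiver. Define the parallel sum $M'$ by
$$x^TM'x=\min_{x_1+x_2=x}\{x_1^TMx_1+x_2^TGx_2\}.$$
Then $0\preceq M'\preceq M$ and $M'\preceq G$. Put $G_i'=G_i+M'$. Lemma 2 gives $G\preceq2(G_1+M)$. For the minimizing decomposition, therefore,
$$x^TGx\le4x_1^T(G_1+M)x_1+2x_2^TGx_2\le8x^TG_1x+10x^TM'x .$$
Consequently
$$G_i'\preceq2G\preceq20G_1',\qquad i=1,2.\tag{22}$$

The *primed channel* gives both receivers the additional observation $\mathbf Y_0=M'^{1/2}\mathbf X+\mathbf Z_0$, with independent standard noise. Its outputs $\mathbf Y_i'=(\mathbf Y_i,\mathbf Y_0)=H_i'\mathbf X+\mathbf Z_i'$ have Gram matrices $G_i'$.

The primed rate of a scheme is $I(V;\mathbf Y_1|\mathbf Y_0)-I(V;\mathbf Y_2|\mathbf Y_0)$, which is an average of rates of the original channel. It is therefore at most $C_s$ when $\mathbf X$ lies in the ball. By Lemma 1(c) and $\ell\ge0$, it always satisfies
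$$\mathrm{rate}'\le C_G+\tfrac12\mathbb E(\|\mathbf X\|^2-P).\tag{23}$$

We claim that little is lost on $\mathcal K$. With primes denoting quantities of the new channel,
$$\bar F'(K)\ge C_G+\tfrac12(\operatorname{tr}K-P)-O(1),\qquad K\in\mathcal K.\tag{24}$$
To see this, let $K_0\preceq K$ attain $\bar F(K)$. Then $\ell(K_0)\le1$, and (6) gives $\tilde F(K_0)-F(K_0)\le1$. Concavity of $\log\det$ implies $\operatorname{tr}M\Omega(K_0,\tilde G)\le2$. By (7), $MK_\star=0$ and $M\preceq I+G_2$, we get $\operatorname{tr}M\Omega(K_0,G_2)\lesssim1$. Using concavity again,
$$F'(K_0)\ge F(K_0)-\tfrac12\operatorname{tr}M\Omega(K_0,G_2)\ge\bar F(K)-O(1),$$
which proves (24).

### C. A Gaussian Scheme Conditioned on a Shell

Let $K\in\mathcal K$ satisfy $K\succeq K_\star/2$, so that Lemma 4 applies. Let $q$ be the Gaussian scheme of Lemma 1(a) for the primed channel. Let $\Xi'(x)$ be the conditional mean, given $\mathbf X=x$, of the difference of information densities $i_q(V;\mathbf Y_1')-i_q(V;\mathbf Y_2')$. It is a quadratic polynomial.

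Let $p$ be $q$ conditioned on any event determined by $\mathbf X$, and write $\mathsf D_{\mathbf O}=\mathsf D(p_{\mathbf O}\|q_{\mathbf O})$. Changing measure in the two mutual informations gives
$$\mathrm{rate}'(p)=\mathbb E_p\Xi'+\mathsf D_{V\mathbf Y_1'}-\mathsf D_{\mathbf Y_1'}-\mathsf D_{V\mathbf Y_2'}+\mathsf D_{\mathbf Y_2'}.\tag{25}$$

Put $\Psi=\Xi'(\mathbf X)-C_G-\frac12(\|\mathbf X\|^2-P)$. First condition on $\{\Psi>0\}$, if this event has positive probability $\pi_0$. By data processing, the divergence terms in (25) total at least $\log\pi_0$. Comparison with (23) gives $\mathbb E_q\Psi_+\le\pi_0\log(1/\pi_0)\le1$. By (24), $\mathbb E_q\Psi\ge-O(1)$. Hence $\mathbb E_q\Psi^2\lesssim1$ by (8).

Now condition on the shell of Lemma 4 instead. By (11), $\mathbb E_p\Xi'\ge C_G-O(1)$. Applying (22) conditionally on $V$ gives $v_{V\mathbf Y_1'}\le20\,v_{V\mathbf Y_2'}$. Substituting (12) into (25), we obtain
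$$\mathrm{rate}'(p)\ge C_G-\frac12\log\frac{1+\operatorname{tr}K\Omega(K,G_2')}{1+\operatorname{tr}K\Omega(K,G_1')}-O(1).\tag{26}$$

### D. A Family of Covariances That Is Hard to Distinguish

Since $K_\star\in\mathcal K$,
$$\omega\le\inf_S\max_{K_1,K_2,K_3\in\mathcal K}\big\{\operatorname{tr}[(I-HSH)(K_1-K_2)]+\nu_{K_3}(S)\big\}.$$
The objective is convex in $S$ and concave in the triple. By Sion's minimax theorem [20], some triple makes it at least $\omega$ for every $S$. Taking $S=0$, and then scaling $S$, gives
$$\operatorname{tr}(K_1-K_2)\ge\omega,\qquad|\operatorname{tr}SH(K_1-K_2)H|\le\nu_{K_3}(S)\ \text{ for all }S.$$

Choose $\varepsilon\in[0,\frac1{12}]$ so that $\Delta=\varepsilon(K_1-K_2)$ has trace $w:=\frac1{12}\min\{\omega,\alpha\}$. For $0\le\zeta\le1$, set
$$K^\circ=\tfrac12K_\star+\tfrac16(K_1+K_2+K_3),\qquad K(\zeta)=K^\circ+\zeta\Delta .$$
Then $K(\zeta)\in\mathcal K$, $K(\zeta)\succeq K_\star/2$, and
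$$\tfrac12K^\circ\preceq K(\zeta)\preceq\tfrac32K^\circ,\qquad|\operatorname{tr}SH\Delta H|\le\nu_{K^\circ}(S).\tag{27}$$
Let $q_\zeta$ and $p_\zeta$ be the Gaussian and shell-conditioned schemes of Section V-C for $K(\zeta)$.

Put $v_i=\operatorname{tr}K^\circ\Omega(K^\circ,G_i')$. We claim that
$$\alpha^2/4\le v_2\le v_1+O(1+\alpha^2).\tag{28}$$
The lower bound follows from $K^\circ\succeq K_\star/2$ and $\Omega(K_\star,G_2')=\Omega(K_\star,G_2)\succeq K_\star^2$. For the upper bound, $G_2'\succeq G_2$, $G_1'\preceq\tilde G$ and Lemma 2 give
$$v_2-v_1\lesssim\operatorname{tr}(K^\circ K_\star^2)+\kappa\|D\|_F^2\lesssim1+\alpha^2 .$$

By (22), $H_i'=W_iH$ with $\|W_i\|^2\le2$. Substituting $W_i^TSW_i$ for $S$ in (27) gives, for every symmetric $S$ of the appropriate size,
$$\big(\operatorname{tr}SH_i'\Delta H_i'^T\big)^2\le4\operatorname{tr}S^2(I+H_i'K^\circ H_i'^T)\le2\,\mathbb E_{q_0}\operatorname{Var}(\mathbf Y_i'^TS\mathbf Y_i'\mid\mathbf X).\tag{29}$$

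Let $\hat T_i=\mathbb E_{q_0}[\|\mathbf X\|^2\mid\mathbf Y_i']$, which is a quadratic form in $\mathbf Y_i'$ plus a constant. By (3),
$$\mathbb E_{q_0}\operatorname{Var}(\hat T_i|\mathbf X)\le\mathbb E_{q_0}(\|\mathbf X\|^2-\hat T_i)^2\le4v_i .$$
It follows from (29) that
$$\mathbb E_{q_\zeta}(\|\mathbf X\|^2-\hat T_i)=\zeta w_i,\qquad|w_i-w|\le3\sqrt{v_i}.\tag{30}$$
The variance of a quadratic form in a centered Gaussian vector increases with the covariance. So (27) gives $\operatorname{Var}_{q_\zeta}(\|\mathbf X\|^2-\hat T_i)\le9v_i$. By (11),
$$\mathbb E_{p_\zeta}|P-\hat T_i-\zeta w_i|\lesssim\sqrt{1+v_i}.\tag{31}$$

### E. Sending $\zeta$ as a Secret Message

Let $N=1+\lfloor w/(6\sqrt{1+v_1})\rfloor$, and draw $\zeta$ uniformly from $\{1/N,2/N,\dots,1\}$. Given $\zeta$, use the scheme $p_\zeta$, and take $(\zeta,V)$ as the auxiliary variable. By (26) and (27),
$$C_s\ge I(\zeta;\mathbf Y_1')-I(\zeta;\mathbf Y_2')+C_G-\frac12\log\frac{1+v_2}{1+v_1}-O(1).\tag{32}$$

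*The legitimate receiver learns $\zeta$.* If $N>1$, then (30) gives $w_1\ge w/2\gtrsim N\sqrt{1+v_1}$. By (31), rounding $N(P-\hat T_1)/w_1$ estimates the integer $N\zeta$ with mean absolute error $O(1)$. An integer-valued error with this property has entropy $O(1)$. Hence
$$I(\zeta;\mathbf Y_1')\ge\log N-O(1),$$
and this holds trivially when $N=1$.

*The eavesdropper does not.* In this part, all laws are those of $\mathbf Y_2'$. Let $\Sigma_0$ be its covariance under $q_0$, and put $A=\Sigma_0^{-1/2}H_2'\Delta H_2'^T\Sigma_0^{-1/2}$. By (27), $\|A\|\le\frac12$. Taking $S=\Sigma_0^{-1/2}A\Sigma_0^{-1/2}$ in (29) gives $\|A\|_F^4\le4\|A\|_F^2$, so $\|A\|_F\le2$. The quadratic polynomial $\log(q_\zeta/q_0)$ therefore has $L^2(q_\zeta)$ norm $O(1)$.

Put $u=\kappa+\sqrt{1+v_2}$, and define the probability density
$$f=z^{-1}(1+|\hat T_2-P|/u)^{-2}q_0 ,$$
where $z$ is the normalizing constant. The quadratic part of $\hat T_2$ in standard Gaussian coordinates has norm at most $\kappa$, and $\operatorname{Var}_{q_0}\hat T_2\ge2\|K^\circ\|_F^2-4v_2$. So (9) gives $z\lesssim u/\|K^\circ\|_F$. Now
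$$\mathsf D(p_\zeta\|f)=\big[\mathsf D(p_\zeta\|q_\zeta)+\log z\big]+\mathbb E_{p_\zeta}\log\frac{q_\zeta}{q_0}+2\,\mathbb E_{p_\zeta}\log\Big(1+\frac{|\hat T_2-P|}u\Big).$$
The bracket is at most $O(1)$ by (12) and (27). The second term is $O(1)$ by (11). The third is $O(1)$ by (30) and (31), because $w\le\alpha\le2\sqrt{v_2}$. Since $f$ does not depend on $\zeta$,
$$I(\zeta;\mathbf Y_2')\le\max_\zeta\mathsf D(p_\zeta\|f)=O(1).$$

Finally, $N^2(1+v_1)\gtrsim1+v_1+w^2$. By (28) and (32),
$$C_G-C_s\le\frac12\log\frac{1+v_1+\alpha^2}{1+v_1+w^2}+O(1)\le\log\Big(1+\frac\alpha{1+\omega}\Big)+O(1).$$
This completes the proof of Theorem 1. ∎

## VI. Proofs of the Corollaries

### A. Proof of Corollary 1

We may assume $\|K_\star\|_F\ge1$, since otherwise $\alpha<1$. Take $S=Q$ in (13). Then $HSH-I=-Q$ and $HS^2H\preceq Q$. Since $\|K-K_\star\|_F\lesssim1$ on $\mathcal K$, we get $\omega\lesssim1+\omega_+$. This proves the left inequality.

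Because $\alpha\le\|K_\star\|_F$, the right inequality will follow from $\omega\gtrsim\min\{\omega_-,\|K_\star\|_F\}$. To recognize members of $\mathcal K$, we use the following consequence of (6) and $\tilde F(K)-F(K)\le\frac12\operatorname{tr}MK$:
$$2\ell(K)\le[\operatorname{tr}(\Sigma-I)-\log\det\Sigma]+\operatorname{tr}\Delta B\Delta+\operatorname{tr}MK.\tag{33}$$

For a small absolute constant $c$, put
$$\varepsilon=c\min\{1,\|K_\star\|_F/\omega_-\},\quad U=K_\star^{1/2},\quad E=\varepsilon QU/\omega_-,\quad K_\pm=(U\pm E)(U\pm E)^T .$$
Then $\operatorname{tr}E^T(I+G)E=\varepsilon^2$, and $\Delta=K_\pm-K_\star=\pm[(U\pm E)E^T+EU]$. For $B=B(K_\pm,G_2)$ we have $\|B^{1/2}(U\pm E)\|\le1$ and $B\preceq G$. It follows that
$$\|\Delta\|_F\le3\varepsilon,\quad\operatorname{tr}\Delta B\Delta\le4\varepsilon^2,\quad\operatorname{tr}MK_\pm\le\varepsilon^2,\quad|\operatorname{tr}\Delta|\le2\varepsilon\omega_-+\varepsilon^2 .$$
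So $K_\pm\in\mathcal K$ by (33). For the optimal $S$,
$$4\varepsilon\omega_-=\operatorname{tr}(K_+-K_-)\le2\omega+4\|HE\|_F\|SHU\|_F\le(2+4\varepsilon)\omega ,$$
which is the required bound.

If $K_\star\succ0$, then $M=0$. Take $\Delta=\varepsilon Q^2/\|Q\|_F$ with $\varepsilon=c\min\{1,\|K_\star\|_F/\|Q\|_F\}$. The Frobenius norms of $\Delta$, $H\Delta$ and $H\Delta H$ are all at most $\varepsilon$. Hence $K_\star+\Delta\in\mathcal K$ by (33), and (13) gives $\varepsilon\|Q\|_F=\operatorname{tr}\Delta\le(1+\varepsilon)\omega$. Thus $\omega\gtrsim\min\{\omega_+,\|K_\star\|_F\}$.

If instead $\operatorname{tr}Q^2\le\operatorname{tr}QK_\star$, then $\omega_+\le\sqrt2\,\omega_-$. ∎

### B. Proofs of Corollaries 2 and 3

From $K_\star\preceq I$ and $\ell(0)\ge0$ we get $\alpha^2\le P\le2C_G$. Also $\alpha^2\le\|K_\star\|P$ and $\omega_-^2\ge P/(1+\|G\|)$, so $\alpha^2/\omega_-^2\le1+\|K_\star\|\|G\|$. This proves Corollary 2.

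For the isotropic channel, the optimal covariance is a multiple of the identity, and after normalization $K_\star=aI$. Then $\alpha^2=na^3$ and $\omega_+^2\asymp na^2(s_1^{-1}+s_1^{-2})$. Since $a\le1$,
$$1+\frac{\alpha^2}{1+\omega_+^2}\asymp1+\min\{na^3,as_1\}.$$
Corollary 3 now follows from Corollary 1. ∎

## VII. Proof of Theorem 2

### A. The Loss in Rate

Let $a_1,\dots,a_r\in(0,1]$ be the nonzero eigenvalues of $K_\star$. Under $q=\mathcal N(0,K_\star)$, put $T=\|\mathbf X\|^2/2$ and $\tau=P/2$. Taking $dp/dq\propto e^{T}1\{T\le\tau\}$ in (21) gives
$$C_s\ge C_G+\log\Phi,\qquad\Phi=\mathbb E_q\big[e^{T-\tau}1\{T\le\tau\}\big].$$
Here $\Phi$ is the density at $\tau$ of $T$ plus an independent unit exponential variable. When all $a_j=1$, it equals $(r/2e)^{r/2}/\Gamma(\frac r2+1)$. We show that this is its minimum. The argument uses a contour on which the exponent is real, an idea used for sections of the simplex in [21].

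Fourier inversion gives
$$\Phi=\frac1\pi\operatorname{Im}\int_0^{i\infty}\frac{e^{\phi(z)}}{1+z}\,dz,\qquad\phi(z)=\frac12\sum_j\big(a_jz-\log(1+a_jz)\big).$$
In the upper half-plane, $\operatorname{Im}\phi'>0$. For each $y\in(0,\pi r/\sum a_j)$ there is therefore exactly one $x(y)$ at which $\phi(x+iy)$ is real. These points form a smooth curve that starts at $0$ and runs to $x=-\infty$. Along it, $s=-\phi$ increases from $0$ to $\infty$.

The integrand decays at least like $|z|^{-3/2}$ when $\operatorname{Re}z$ is bounded above, so we may move the contour to this curve. With $\theta=\arg(1+z)$, integration by parts gives
$$\Phi=\frac1\pi\int_0^\infty\theta(s)e^{-s}ds .$$

On the curve, write $1+a_jz=\rho_je^{i\theta_j}$. Then $0<\theta_j\le\theta$ and $\sum(\theta_j-\rho_j\sin\theta_j)=0$. Put $\mu=1/\theta-\cot\theta$ and $h(\vartheta)=\cos\vartheta+\mu\sin\vartheta$, which is positive on $[0,\theta]$. Maximizing each term over $\rho_j$ gives
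$$2s=\sum_j\big[1+\log\rho_j-\rho_jh(\theta_j)+\mu\theta_j\big]\le\sum_j\big[\mu\theta_j-\log h(\theta_j)\big].$$
The function $\mu\vartheta-\log h(\vartheta)$ has derivative $(1+\mu^2)\sin\vartheta/h(\vartheta)\ge0$. Hence
$$2s\le r\Big(1-\theta\cot\theta+\log\frac\theta{\sin\theta}\Big),$$
with equality when all $a_j=1$. The right side increases with $\theta$. So $\theta(s)$, and with it $\Phi$, is smallest in that case.

For sharpness, take $H_1=I_r$ and $H_2=0$. As $P\to\infty$, $C_s$ equals the log-volume of the ball minus $\frac r2\log2\pi e$, up to $o(1)$ [22]. The gap then tends to the stated bound. ∎

### B. The Loss in Power

Write an optimal covariance for power $P/\pi^2$ as $UU^T$, where $U$ has orthogonal columns, and put $A_i=U^TG_iU$. The KKT conditions give $(I+A_2)^{-1}-(I+A_1)^{-1}=\lambda U^TU$. Hence $A_1\succeq A_2$.

Let $\mathbf W$ have independent coordinates with Bickel's density $\frac1\pi\cos^2(w/2)$ on $[-\pi,\pi]$ [23], whose Fisher information is $1$. The input $\mathbf X=U\mathbf W$ satisfies $\|\mathbf X\|^2\le P$. By the van Trees inequality [24], the MMSE matrix of $\mathbf W$ from an observation with Gram matrix $A$ is at least $(I+A)^{-1}$. Integrating the matrix I-MMSE identity [25] along $A(t)=A_2+t(A_1-A_2)$ gives
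$$C_s(P)\ge\frac12\int_0^1\operatorname{tr}\big[(A_1-A_2)(I+A(t))^{-1}\big]dt=C_G(P/\pi^2).$$
The second inequality in (b) follows from concavity of $\bar F$.

For sharpness, consider the scalar channel with noise variances $\sigma_1^2<\sigma_2^2$. By [23], the largest MMSE at noise variance $s$ is $s-\pi^2s^2/P+o(1/P)$ as $P\to\infty$. By scaling, this is uniform over $s\in[\sigma_1^2,\sigma_2^2]$. Therefore, for fixed $k>0$,
$$C_s(P)\le\log\frac{\sigma_2}{\sigma_1}-\frac{\pi^2(\sigma_2^2-\sigma_1^2)}{2P}+o(1/P),\qquad C_G(P/k)=\log\frac{\sigma_2}{\sigma_1}-\frac{k(\sigma_2^2-\sigma_1^2)}{2P}+o(1/P).$$
So $C_s(P)\ge C_G(P/k)$ for all $P$ forces $k\ge\pi^2$. ∎

## VIII. Conclusion

We have determined the secrecy-capacity of the MIMO Gaussian wiretap channel under a total peak-power constraint to within an absolute constant, with no degradedness assumption. The loss relative to an average-power constraint compares two quantities: the eavesdropper's excess uncertainty about the transmitted energy, and the error with which that energy can be measured from the outputs.

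Several questions remain. We have not tracked $c_0$, and a small explicit value would be useful. Our inputs are optimal only up to this constant, so they do not reveal the support of an exact optimizer. Theorem 1 also relies on there being a single energy constraint, and it does not cover per-antenna amplitude constraints.

## Appendix A: Proof of Lemma 3

After a rotation, $\Psi=c+\sum(a_jg_j^2+b_jg_j)$, where $|a_j|\le u$ and $s^2=\sum(2a_j^2+b_j^2)$. For $|\theta|\le1/u$,
$$|\mathbb E_qe^{i\theta\Psi}|=\prod_j(1+4\theta^2a_j^2)^{-1/4}\exp\Big(-\frac{\theta^2b_j^2}{2(1+4\theta^2a_j^2)}\Big)\le e^{-\theta^2s^2/10}.$$
Esseen's concentration inequality [26] bounds the probability of any interval of length $u$ by an absolute multiple of $u\int_{-1/u}^{1/u}|\mathbb E_qe^{i\theta\Psi}|\,d\theta$. This is $\lesssim u/(u+s)$.

Summing over consecutive intervals gives (9). Then (10) follows from $\mathsf D(p\|q)\ge\mathbb E_p\log h-\log\mathbb E_qh$ with $h=(1+|\Psi-a|/u)^{-2}$. ∎

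## Appendix B: Proof of Lemma 4

Express $(\mathbf X,\mathbf O)$ linearly in independent standard normal variables $g_j$, chosen so that $\|\mathbf X\|^2=\sum k_jg_j^2$ with $0\le k_j\le\kappa$. Put $d=\|K\|_F$, and let $\mathcal A$ be the shell event.

By the Berry–Esseen theorem [26], the distribution function of $\|\mathbf X\|^2$ is uniformly within $O(\kappa/d)$ of that of $\mathcal N(\operatorname{tr}K,2d^2)$. This normal law gives the interval $[P-L,P]$ probability at least $cL/d$, with $c>0$ independent of $L$. Fixing $L\ge4\kappa$ large enough, we obtain
$$q(\mathcal A)\gtrsim1/d.\tag{34}$$

*Proof of (11).* Divide the indices greedily into three groups, each with $\sum k_j^2\ge d^2/3-\kappa^2\ge d^2/4$. Each term in the Hermite expansion of $\Psi$ involves at most two indices. Thus $\Psi$ is an orthogonal sum $\Psi_1+\Psi_2+\Psi_3$ in which $\Psi_m$ does not depend on group $m$.

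Given the variables outside group $m$, the event $\mathcal A$ has probability $\lesssim1/d$ by Lemma 3. Hence $\mathbb E_q[\Psi_m^21_{\mathcal A}]\lesssim\mathbb E_q\Psi_m^2/d$. Summing over $m$ and using (34) proves (11).

*Proof of (12).* Write $v=v_{\mathbf O}$. The quadratic part of $\hat T=\mathbb E_q[\|\mathbf X\|^2|\mathbf O]$ has norm at most $\kappa$. By (3), its variance is at least $2d^2-4v$. By (3) and (11), $\mathbb E_p|\hat T-P|\lesssim\sqrt{1+v}$. Applying (10) with $u=\kappa+\sqrt{1+v}$ gives the lower bound in (12).

For the upper bound, let $s^2=\operatorname{Var}_q(\|\mathbf X\|^2|\mathbf O)$. Lemma 3 gives $q(\mathcal A|\mathbf O)\lesssim(1+s^2)^{-1/2}$. Together with (34), this yields
$$\mathsf D(p_{\mathbf O}\|q_{\mathbf O})=\mathbb E_p\log\frac{q(\mathcal A|\mathbf O)}{q(\mathcal A)}\le\log d-\tfrac12\mathbb E_p\log(1+s^2)+O(1).$$
By (3), $s^2$ is a quadratic polynomial with mean at least $2v$ and variance
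$$32\operatorname{tr}\big[(K-\Omega_{\mathbf O})\Omega_{\mathbf O}\big]^2\le32\kappa^2v .$$
By (11) and Chebyshev's inequality, $p(s^2<v)\lesssim1/v$ when $v>0$. Therefore $\mathbb E_p\log(1+s^2)\ge\log(1+v)-O(1)$, which completes the proof. ∎
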